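# Performative Reinforcement Learning with Hidden Strategic Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In performative reinforcement learning the environment reacts to the deployed policy, and a policy is *stable* if it is optimal in the Markov decision process that it induces. Known guarantees for learning a single stable policy require either a weak reaction or a small model class containing the truth. For general Lipschitz reactions, exponentially many deployments are necessary. We show that neither requirement is needed when the reaction comes from strategic agents. In a linear Markov game with far-sighted Boltzmann followers, the leader can learn an $\varepsilon$-stable stationary policy from a number of samples that is independent of the state space. This number is polynomial in the feature dimension, the numbers of actions, the horizon, $1/\varepsilon$, and the followers' inverse temperature $\beta$. The leader sees neither the followers' actions nor their rewards, and we assume no coverage. The result extends to nonlinear function approximation, with a polylogarithmic dependence on the number of states. We also prove that a polynomial dependence on $\beta$ is necessary, and that performatively *optimal* policies in the same games require exponentially many samples.

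## 1 INTRODUCTION

A policy that recommends content, sets prices or routes traffic is observed by people, who adapt to it. Mandal et al. (2023) modelled this by letting a deployed policy $\pi$ induce its own Markov decision process (MDP) $M(\pi)$. The basic goal is a *performatively stable* policy, that is, a policy $\pi$ that is optimal in $M(\pi)$.

Mandal and Radanović (2024) asked whether stable policies can be learned in large MDPs at a cost governed by the feature dimension. They proved that regularized retraining converges when every $M(\pi)$ is linear in fixed features. Their theorems need the sensitivity of the transitions to lie below a threshold, and they leave a stability gap proportional to the sensitivity. With finite samples, they also need every policy to cover the optimal policy of the MDP that it induces.

Their main application is a leader facing a far-sighted follower who plays a Boltzmann response with inverse temperature $\beta$. Their bound on the sensitivity is proportional to $\beta$, so the guarantee applies only to followers who act almost at random. A better analysis of Lipschitz responses cannot repair this. Slightly beyond the threshold for contraction, finding a stable point in dimension $D$ takes $2^{\Omega(D)}$ deployments (Anagnostides et al., 2026). This leaves the following question.

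> When the environment consists of strategic agents who react strongly, can a stable policy be learned in a large MDP from polynomially many samples of the learner's own experience?

We answer it positively. There are three obstacles. First, the followers plan with the whole transition kernel, including parts that the leader never visits, and this kernel has too many parameters to estimate. Second, the induced MDPs are not linear in any small fixed set of features. Third, the leader cannot explore $M(\pi)$ with another policy, because deploying that policy changes the MDP. Our contributions are as follows.

1. We give an algorithm that returns a single stationary $\varepsilon$-stable policy after polynomially many samples (Theorem 1). It allows nonlinear function approximation and an arbitrary unknown population of followers. It has no threshold on the sensitivity, no coverage condition and no error floor.
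2. For linear Markov games we remove all dependence on the state space, which may be infinite (Theorem 2).
3. We show that polynomial dependence on $\beta$ and on the number of the leader's actions is unavoidable (Theorem 3). We also show that performative optimality needs exponentially many samples (Theorem 4).
4. We apply these results to the games of Mandal and Radanović. Their single-follower model is learnable for every $\beta$. Their multi-follower model need not have an approximately stable policy at all (Proposition 1).

The results are statistical. The algorithm is not computationally efficient, and the polynomials have large degree.

### 1.1 Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced stability and analysed retraining under weak performativity. Beyond this regime, Anagnostides et al. (2026) proved PPAD-hardness and exponential query lower bounds. Farina and Perdomo (2026a,b) avoid sensitivity assumptions by returning a mixture of models.

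**Performative Reinforcement Learning.** The guarantees of Mandal et al. (2023) and Mandal and Radanović (2024) rest on contraction. Mandal (2026) shows that mixtures of policies reach a first-order form of stability for every environment. Against arbitrary deviations, his guarantee has a floor proportional to the range of the induced transitions. We return one policy and compare it with all deviations.

**Mean-Field Games.** The closest method is that of Huang et al. (2024), who learn mean-field equilibria without contraction and separate this task from mean-field control. We take from them the idea of using a fixed point to select a policy that either is an equilibrium or refutes many hypotheses. They need a known class containing the true model, and they pay for its log-size. In our setting that log-size is at least linear in the number of states. Their learner may also run one policy while the environment responds to another, which ours cannot.

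**Stochastic Games.** Work on learning in leader–follower games mostly targets the leader's optimum. Zhong et al. (2021) treat myopic followers. Chen et al. (2023) treat a far-sighted quantal follower, given observed follower actions and a model class. Zhao et al. (2023) prove exponential lower bounds against an exactly best-responding follower. Theorem 4 is an elementary analogue with few actions and polynomial $\beta$.

**Reinforcement Learning Theory.** Our structural assumption strengthens pushforward coverability (Xie and Jiang, 2021; Amortila et al., 2024) by a realizability condition. We sparsify by Maurey's empirical method (Pisier, 1981), and the resulting kernels resemble those of Rust (1997). Our bonus is a continuous version of R-max (Brafman and Tennenholtz, 2002), analysed by looking one step back as in Agarwal et al. (2020). Testing models against value functions follows Sun et al. (2019).

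## 2 MODEL

We consider a game with states $\mathcal S$, leader actions $\mathcal A$ and follower actions $\mathcal B$. These sets are finite, except that $\mathcal S$ may be infinite in Theorem 2. Write $A=|\mathcal A|$, $B=|\mathcal B|$ and $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The initial distribution $\rho$, the kernel $P(\cdot\mid z)$ and the leader's mean reward $r:\mathcal Z\to[0,1]$ are unknown.

Throughout, $\|\cdot\|$ is the supremum norm and $Pv(z)=\sum_{s'}P(s'\mid z)v(s')$. For a follower policy $\sigma$ and a function $g$ on $\mathcal Z$, we write $(\sigma g)(s,a)=\sum_b\sigma(b\mid s)g(s,a,b)$.

**Followers.** The leader deploys a stationary policy $\pi$. A *Boltzmann type* $\xi$ consists of a reward $r_\xi:\mathcal Z\to[0,1]$, a discount $\gamma_\xi\in[0,\gamma]$ and an inverse temperature $\beta_\xi\in[0,\beta]$, where $\beta\ge1$ is known. It solves
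$$Q^\pi_\xi(s,b)=\sum_a\pi(a\mid s)\,\big[r_\xi+\gamma_\xi PV^\pi_\xi\big](s,a,b),\qquad V^\pi_\xi(s)=\max_bQ^\pi_\xi(s,b),$$
and plays $\sigma^\pi_\xi(b\mid s)\propto\exp(\beta_\xi Q^\pi_\xi(s,b))$. We also allow types from a known finite, possibly empty, set $\Psi$ of *rules*. A rule $\xi$ is an arbitrary continuous map $\pi\mapsto\sigma^\pi_\xi$.

At each step, the acting follower is drawn from an unknown and arbitrary distribution $\Lambda$ over types. The response to $\pi$ is therefore $\sigma^\pi=\mathbb E_{\xi\sim\Lambda}\sigma^\pi_\xi$. The induced MDP $M(\pi)$ has
$$r^\pi=\sigma^\pi r,\qquad P^\pi v=\sigma^\pi(Pv).$$
Let $V^{\pi'}_\pi(\rho)\in[0,1]$ be $1-\gamma$ times the expected discounted return of $\pi'$ in $M(\pi)$. All of the leader's value functions are normalized in this way.

**Definition 1.** A policy $\pi$ is *$\varepsilon$-stable* if $V^\pi_\pi(\rho)\ge\max_{\pi'}V^{\pi'}_\pi(\rho)-\varepsilon$. It is *$\varepsilon$-optimal* if $V^\pi_\pi(\rho)\ge\max_{\pi'}V^{\pi'}_{\pi'}(\rho)-\varepsilon$.

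**Data.** We follow the sampling model of Mandal and Radanović (2024). Let $d^\pi$ be the normalized discounted occupancy measure of $\pi$ in $M(\pi)$. Deploying $\pi$ yields independent tuples $(s,a,R,s')$. Here $(s,a)\sim d^\pi$, and a *hidden* action $b\sim\sigma^\pi(\cdot\mid s)$ is drawn. Given $z=(s,a,b)$, the reward $R\in[0,1]$ has mean $r(z)$, and independently $s'\sim P(\cdot\mid z)$. Equivalently, a tuple is the last step of an episode that stops with probability $1-\gamma$ after each step.

**Assumption 1.** The leader knows constants $C,D\ge1$ and a class $\mathcal U\subseteq[0,1]^{\mathcal Z}$ with the following properties.

1. For each $\tau\in(0,1]$, the class has a $\tau$-net $\mathcal U_\tau\subseteq\mathcal U$ of size at most $(3/\tau)^D$.
2. The reward $r$ and the rewards of the Boltzmann types belong to $\mathcal U$.
3. There are an unknown distribution $\nu$ on $\mathcal S$ and unknown functions $u_{s'}\in\mathcal U$ such that $P(s'\mid z)=C\nu(s')u_{s'}(z)$.

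Nothing is assumed about $\nu$ or about the map $s'\mapsto u_{s'}$.

**Linear Markov Games.** Given known bounded features $\phi:\mathcal Z\to\mathbb R^D$, let $\mathcal L=\{\phi^\top w:w\in\mathbb R^D\}$. The game is *linear* if all rewards and all functions $z\mapsto P(E\mid z)$, for $E\subseteq\mathcal S$, lie in $\mathcal L$ (cf. Jin et al., 2020).

A linear game satisfies Assumption 1 with $\mathcal U=\mathcal L\cap[0,1]^{\mathcal Z}$ and $C=D$. The bound on the net is the usual volume bound. For the third property we use a barycentric spanner (Awerbuch and Kleinberg, 2008). We may assume that the features span $\mathbb R^D$. Choose $z_1,\dots,z_D$ maximizing $|\det(\phi(z_1),\dots,\phi(z_D))|$. By Cramer's rule, each $\phi(z)$ is a combination of the $\phi(z_i)$ with coefficients in $[-1,1]$. Hence $P(\cdot\mid z)\le D\nu$ for $\nu=\frac1D\sum_iP(\cdot\mid z_i)$.

## 3 RETRAINING AGAINST SKETCHES

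Our learner maintains a set of very sparse games, which we call sketches. Typically none of them is close to the true game in total variation. Fix $\varepsilon\in(0,1)$ and set
$$\kappa=\frac{\varepsilon}{4H},\qquad \eta=\frac{\kappa^3}{15CA},\qquad \tau=\frac{\eta}{40\beta C^3H^3}.$$
Let $\Xi$ consist of $\Psi$ and of the Boltzmann types whose reward is in $\mathcal U_\tau$, whose discount is a multiple of $\tau$, and whose inverse temperature is a multiple of $\beta\tau$. Put
$$L=\log(18|\Xi||\mathcal Z|)=O\big(D\log(1/\tau)+\log(1+|\Psi|)+\log|\mathcal Z|\big).$$

**Definition 2.** A *sketch* $f$ of size $n$ consists of $r_f\in\mathcal U_\tau$ and tuples $(x_j,y_j,u_j,\xi_j)\in\mathcal S^2\times\mathcal U_\tau\times\Xi$ for $j\le n$. It defines a game with reward $r_f$, initial distribution $\rho_f=\frac1n\sum_j\delta_{x_j}$, population $\frac1n\sum_j\delta_{\xi_j}$, and kernel
$$P_f(\cdot\mid z)=\frac{\widetilde P_f(\cdot\mid z)}{\max\{1,\widetilde P_f(\mathcal S\mid z)\}},\qquad \widetilde P_f(\cdot\mid z)=\frac Cn\sum_{j}u_j(z)\,\delta_{y_j}.$$
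Missing probability mass ends the process. The Boltzmann types of the sketch plan with $P_f$.

Let $\mathcal F_n$ be the set of sketches of size $n$, so that $\log|\mathcal F_n|\le3nL$. A subscript $f$ marks a quantity computed in the sketch, as in $\sigma^\pi_f$, $r^\pi_f$, $P^\pi_f$ and $d^\pi_f$. All of these are known to the leader.

**Lemma 1.** Let $\mathcal P$ be a set of at most $J$ policies, and let $\mathcal V\subseteq[0,1]^{\mathcal S}$ have at most $J$ elements. If $n\tau^2\ge L+\log J$, then some $f\in\mathcal F_n$ satisfies the following for all $\pi\in\mathcal P$:

- (i) $\|r^\pi_f-r^\pi\|\le\eta/H$, and $\|(P^\pi_f-P^\pi)v\|\le\eta/H$ for all $v\in\mathcal V$.
- (ii) $|\langle d^\pi_f-d^\pi,P^\pi_f\chi\rangle|\le\eta$ for all $\chi\in[0,1]^{\mathcal S}$.

The lemma does not give a sketch that works for all policies. We will apply it in hindsight, to the policies that were actually deployed.

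It also gives a small class of action-value functions. Let $n_0=\lceil L/\tau^2\rceil$, and let $\mathcal Q(\pi)$ be the set of optimal action-value functions of $(r^\pi_f,P^\pi_f)$ for $f\in\mathcal F_{n_0}$. Write $Q^\star,V^\star$ for the optimal value functions of $M(\pi)$. Applying (i) with $\mathcal P=\{\pi\}$ and $\mathcal V=\{V^\star\}$, and using the contraction of the Bellman operator, we get
$$\min_{Q\in\mathcal Q(\pi)}\|Q-Q^\star\|\le\eta.\tag{1}$$

### 3.1 Choosing the Deployed Policy

The deployed policy has to explore the MDP that it induces. For a sketch $f$ and a policy $\pi$, define
$$\nu_f=\frac1n\sum_j\delta_{y_j},\qquad p_f(s')=\sum_{s,a}d^\pi_f(s,a)P^\pi_f(s'\mid s,a),\qquad \chi_f=\frac{\kappa\nu_f}{\kappa\nu_f+p_f},$$
with $\chi_f=0$ outside the support of $\nu_f$. Thus $p_f$ is the sketch's forecast of the law of $s'$, and $\chi_f$ marks the states that it expects $\pi$ to visit too rarely. Let $\mathcal T_fv=(1-\gamma)r^\pi_f+\gamma P^\pi_fv$. We suppress the dependence of $p_f$, $\chi_f$ and $\mathcal T_f$ on $\pi$.

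Let $F$ be a nonempty set of sketches, and let $\mathbb E_f$ denote the uniform average over $F$. Let $\Delta_\kappa$ be the set of distributions that give every action probability at least $\kappa/A$. The *optimistic value* $W\in[0,H]^{\mathcal S}$ at $\pi$ is the solution of
$$W(s)=\max_{q\in\Delta_\kappa}\sum_aq(a)\,\mathbb E_f\big[\mathcal T_fW+\gamma P^\pi_f\chi_f\big](s,a).\tag{2}$$
We call $\pi$ *consistent with $F$* if, for every $s$, the distribution $\pi(\cdot\mid s)$ lies in $\Delta_\kappa$ and attains this maximum.

**Lemma 2.** For every nonempty $F\subseteq\mathcal F_n$ there is a policy consistent with $F$.

Finding such a policy uses no data. Lemmas 1 and 2 are proved in Appendix A.

## 4 FINITE SAMPLE SETTING

After deploying a policy $\pi$ consistent with $F$, we test each sketch. For $Q\in\mathcal Q(\pi)$ put
$$v_Q(s)=\max_aQ(s,a),\qquad G_Q(s)=\max_a\big(Q-\mathbb E_f\mathcal T_fv_Q\big)_+(s,a).$$
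The *tests* of a sketch $f$ are the following functions of a tuple $(s,a,R,s')$. The first two are taken for every $Q\in\mathcal Q(\pi)$.
$$\begin{aligned}
&\text{(T1)}&&\mathbf 1\{Q(s,a)>\mathcal T_fv_Q(s,a)\}\,\big[(1-\gamma)R+\gamma v_Q(s')-\mathcal T_fv_Q(s,a)\big],\\
&\text{(T2)}&&\langle p_f,G_Q\rangle-G_Q(s'),\\
&\text{(T3)}&&P^\pi_f\chi_f(s,a)-\langle p_f,\chi_f\rangle,\\
&\text{(T4)}&&H^{-1}\big[\mathcal T_fW(s,a)-(1-\gamma)R-\gamma W(s')\big].
\end{aligned}$$
They take values in $[-1,1]$ and do not involve the hidden action.

**Lemma 3.** Let $\pi$ be consistent with $F$. Suppose that, for at least a $1-\eta$ fraction of $F$, every test has mean at most $4\eta$ under the data distribution of $\pi$. Then $\pi$ is $\varepsilon$-stable.

---

**Algorithm 1: Retraining Against Sketches**

Set $n=13n_0^2$, $T=\lceil3nL/\eta\rceil$, $m=\lceil2\eta^{-2}\log(8T|\mathcal F_n||\mathcal F_{n_0}|/\delta)\rceil$ and $F_1=\mathcal F_n$.

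For $t=1,\dots,T$, as long as $F_t$ is nonempty:

1. Deploy a policy $\pi_t$ consistent with $F_t$, and collect $m$ tuples.
2. Let $F_{t+1}$ be the set of $f\in F_t$ all of whose tests have empirical mean at most $3\eta$.
3. If $|F_{t+1}|\ge(1-\eta)|F_t|$, return $\pi_t$.

---

**Theorem 1.** Under Assumption 1, Algorithm 1 returns an $\varepsilon$-stable policy with probability at least $1-\delta$. It makes at most $T$ deployments of $m$ tuples each, where
$$T=O\Big(\frac{L^3}{\eta\tau^4}\Big),\qquad m=O\Big(\frac{L^3\tau^{-4}+\log(1/\delta)}{\eta^2}\Big).$$
Both are polynomial in $C$, $D$, $A$, $H$, $\beta$, $1/\varepsilon$, $\log|\mathcal Z|$, $\log(1+|\Psi|)$ and $\log(1/\delta)$.

The proof is in Appendix B, and its outline is as follows. Tests (T1) and (T2) show that the bonus pays for the sketches' errors, so $W$ nearly dominates the optimal value of $M(\pi)$. Tests (T3) and (T4) show that $\pi$ nearly earns $W$. This gives Lemma 3.

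For termination, suppose that every sketch is refuted. This takes at most $T=O(nL/\eta)$ rounds. But the size that a sketch needs in order to pass $T$ given rounds grows only with $\log T$. For our choice of $n$, some sketch would therefore have passed them all.

### 4.1 Removing the Dependence on the State Space

**Theorem 2.** Consider a linear game with measurable features on an arbitrary measurable state space. Suppose that each rule in $\Psi$, if there are any, outputs a distribution that does not depend on the current state. Then an $\varepsilon$-stable stationary policy can be learned with probability at least $1-\delta$ from a number of tuples polynomial in
$$D,\quad A,\quad B,\quad H,\quad \beta,\quad 1/\varepsilon,\quad \log(1+|\Psi|),\quad \log(1/\delta).$$

Here continuity of a rule refers to uniform convergence of policies. The proof, in Appendix C, merges states with nearly equal features. There are exponentially many cells, but Theorem 1 pays only for the logarithm of their number.

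### 4.2 Lower Bounds

In this subsection all games are linear, have known features, and have one Boltzmann follower. The bounds apply to every randomized algorithm that succeeds with probability at least $3/4$ on each game of the stated family.

**Theorem 3.** The following hold for all sufficiently large $k$.

- (a) There is a family with $\gamma=1/2$, $A=2$, $\beta=2^{\Theta(k)}$, and $D,B,\log|\mathcal S|,1/\varepsilon=O(k^2)$, in which finding an $\varepsilon$-stable policy takes $\beta^{\Omega(1)}$ tuples.
- (b) There is a one-state family with $A=B=2^k$, $D=k+2$ and $\beta=k^2$, in which finding a $1/4$-stable policy takes at least $A/2-4$ tuples.

Thus neither $\beta$ nor $A$ can be replaced by its logarithm in Theorem 1. The proof of (a) shows that a follower with exponentially large $\beta$ can simulate an arbitrary Lipschitz map. The exponential lower bound for unstructured responses reappears at that scale.

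**Theorem 4.** There is a one-state family with $A=2k$, $B=k+1$, $D=2k+2$ and $\beta=12k^2$, in which finding a $1/2$-optimal policy takes at least $2^{k/2-2}-4$ tuples.

Both theorems are proved in Appendix D.

## 5 APPLICATIONS

**Stochastic Stackelberg Games.** When $\Lambda$ is a point mass on a type with $\gamma_\xi=\gamma$, we recover the follower of Mandal and Radanović (2024, Section 5). In a linear game, Theorem 2 gives an $\varepsilon$-stable policy for every $\beta$ and every $\varepsilon$. The induced features $\sigma^\pi\phi$ are unknown to the leader and change with $\pi$.

**Performative Linear MDPs.** Let $(\theta_b,\mu_b)$, for $b\le B$, be unknown linear MDPs with common features $\phi(s,a)\in\mathbb R^D$. Suppose that each step uses the MDP $b\sim h(\pi)$, so that
$$\theta_\pi=\sum_bh_b(\pi)\theta_b,\qquad\mu_\pi=\sum_bh_b(\pi)\mu_b.$$
Let $h$ be an unknown convex combination of maps in $\Psi$. For example, $h$ may average any number of softmax units with finite-precision weights. This is a linear game with features $\phi(s,a)\otimes e_b$. Theorem 2 applies, and its bound does not involve the sensitivity of $h$.

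**Unknown Features.** Suppose that the game is linear in an unknown member of a finite class $\Phi$ of feature maps, such as a class of finite-precision neural networks. Taking the union of the corresponding classes $\mathcal U$ gives Assumption 1 with $C=D$ and dimension $D+\log|\Phi|$. Hence Theorem 1 applies.

**Multiple Followers.** Mandal and Radanović also consider several followers who find their welfare-maximizing stationary coarse correlated equilibrium (CCE), and then play the softmax of its state–action welfare function. If the followers share a reward function, this is a single Boltzmann follower on the joint action set. Theorem 1 depends on that set only through $\log B$, so its bound is polynomial in the number of followers. With conflicting rewards, no such theorem is possible.

**Proposition 1.** Under the CCE response with $\beta=4$, there is a game with three states and two followers in which no policy is $1/100$-stable.

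The response in this game is discontinuous (Appendix E). In particular, the Lipschitz bound in Lemma 2 of Mandal and Radanović (2024) requires an additional hypothesis.

## 6 CONCLUSION

When performativity comes from Boltzmann agents in a linear Markov game, a strong reaction raises the sample complexity of stability only polynomially. Optimality remains exponentially harder.

Two questions are left open. The first is the correct polynomial: up to logarithmic factors, our total number of samples scales as $\beta^8\varepsilon^{-33}$. The second concerns computation. Stability is PPAD-hard even for a known affine response (Anagnostides et al., 2026), so a natural target is an algorithm that is efficient given oracles for equilibrium computation and regression.

# Appendix

We use three standard facts.

**Contraction.** If a $\gamma$-contraction moves a point by at most $c$, then that point is within $Hc$ of the fixed point.

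**Softmax.** For $g\in[0,1]^{\mathcal B}$ we have $|\langle\operatorname{softmax}(x)-\operatorname{softmax}(y),g\rangle|\le\|x-y\|$. Indeed, the derivative along the segment from $y$ to $x$ is a covariance of $g$ and $x-y$.

**Flow.** For every function $w$ on $\mathcal S$,
$$(1-\gamma)\langle\rho,w\rangle=\langle d^\pi,\,w-\gamma P^\pi w\rangle.\tag{3}$$
The same identity holds in each sketch, where $d^\pi_f$ has mass at most one.

## A MISSING PROOFS FROM SECTION 3

### A.1 Proof of Lemma 1

*Rounding the types.* For a Boltzmann type $\xi$, obtain $\hat\xi\in\Xi$ by moving its reward to a nearest point of $\mathcal U_\tau$ and rounding its other two parameters down. For a rule, put $\hat\xi=\xi$.

On functions with values in $[0,H]$, the Bellman operators of $\xi$ and $\hat\xi$ differ by at most $\tau+\tau H$. So $\|Q^\pi_\xi-Q^\pi_{\hat\xi}\|\le2H^2\tau$, and the arguments of the two softmax functions differ by at most $3\beta H^2\tau$.

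*Sampling a sketch.* For $u\in\mathcal U_\tau$, let $w^\pi_u\in[0,1]^{\mathcal S}$ be the value function of $\pi$ in $M(\pi)$ with the reward replaced by $\sigma^\pi u$. Let $\mathcal V^+$ consist of:

- the set $\mathcal V$ and the constant function $1$;
- the functions $V^\pi_\xi/H$, for $\pi\in\mathcal P$ and Boltzmann types $\xi\in\Xi$;
- the functions $w^\pi_u$, for $\pi\in\mathcal P$ and $u\in\mathcal U_\tau$.

Then $|\mathcal V^+|\le4J|\Xi|$. Independently for $j\le n$, draw $x_j\sim\rho$ and $y_j\sim\nu$, and let $\xi_j$ be the rounding of a draw from $\Lambda$. Let $u_j$ and $r_f$ be nearest points of $\mathcal U_\tau$ to $u_{y_j}$ and $r$.

Consider the following averages, for all $v\in\mathcal V^+$, $z\in\mathcal Z$, $\pi\in\mathcal P$, $u\in\mathcal U_\tau$ and $(s,a)$:
$$\frac1n\sum_jv(x_j),\qquad\frac1n\sum_ju_{y_j}(z)v(y_j),\qquad\frac1n\sum_j(\sigma^\pi_{\xi_j}u)(s,a).$$
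In the third average, the responses are computed in the true game. There are at most $9J|\Xi||\mathcal Z|$ averages, each of $n$ independent variables in $[0,1]$. By Hoeffding's inequality, the probability that one of them is more than $\tau$ from its mean is at most $18J|\Xi||\mathcal Z|e^{-2n\tau^2}<1$. Fix an outcome in which none is.

*The kernel.* The mean of the second average is $Pv(z)/C$. Hence $\|\widetilde P_fv-Pv\|\le2C\tau$ for $v\in\mathcal V^+$. Taking $v=1$ gives $\widetilde P_f(\mathcal S\mid z)\le1+2C\tau$. It follows that
$$0\le\widetilde P_f\chi-P_f\chi\le2C\tau\quad(\chi\in[0,1]^{\mathcal S}),\qquad\|P_fv-Pv\|\le4C\tau\quad(v\in\mathcal V^+).\tag{4}$$

*The response.* Fix $\pi\in\mathcal P$. For a Boltzmann type $\xi\in\Xi$ we have $V^\pi_\xi/H\in\mathcal V^+$. By (4) and contraction, replacing $P$ with $P_f$ changes $Q^\pi_\xi$ by at most $4CH^2\tau$. Adding the errors from the kernel, from sampling and from rounding, we obtain
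$$\|(\sigma^\pi_f-\sigma^\pi)u\|\le4\beta CH^2\tau+\tau+3\beta H^2\tau\qquad(u\in\mathcal U_\tau).$$
Passing from the net to $\mathcal U$ costs another $2\tau$. Therefore
$$\|(\sigma^\pi_f-\sigma^\pi)u\|\le\alpha:=10\beta CH^2\tau\qquad(u\in\mathcal U).\tag{5}$$
Put $\alpha'=2C\alpha=\eta/(2CH)$.

*Part (i).* By (5), $\|r^\pi_f-r^\pi\|\le\tau+\alpha\le\alpha'$. The function $Pv=\sum_yC\nu(y)v(y)u_y$ is a combination of members of $\mathcal U$ with nonnegative coefficients of sum at most $C$. So, for $v\in\mathcal V^+$,
$$\|(P^\pi_f-P^\pi)v\|\le\|P_fv-Pv\|+\|(\sigma^\pi_f-\sigma^\pi)Pv\|\le4C\tau+C\alpha\le\alpha'.$$
Since $\alpha'\le\eta/H$, this proves (i).

*Part (ii).* Let $u\in\mathcal U_\tau$ and $w=w^\pi_u$. Combining (3) in the sketch with the Bellman equation of $w$ gives
$$(1-\gamma)\big(\langle\rho_f,w\rangle-\langle d^\pi_f,\sigma^\pi_fu\rangle\big)=\big\langle d^\pi_f,\ (1-\gamma)(\sigma^\pi-\sigma^\pi_f)u+\gamma(P^\pi-P^\pi_f)w\big\rangle.$$
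The right side has absolute value at most $\alpha'$. Moreover, $\langle\rho_f,w\rangle$ is within $\tau$ of $\langle\rho,w\rangle=\langle d^\pi,\sigma^\pi u\rangle$. Using (5) once more,
$$|\langle d^\pi_f-d^\pi,\sigma^\pi_fu\rangle|\le H\alpha'+\tau+\alpha.$$
Finally, $\widetilde P_f\chi=\frac Cn\sum_j\chi(y_j)u_j$. Together with the first part of (4), this yields
$$|\langle d^\pi_f-d^\pi,P^\pi_f\chi\rangle|\le2C\tau+C(H\alpha'+\tau+\alpha)\le2CH\alpha'=\eta.\qquad\square$$

### A.2 Proof of Lemma 2

The fixed point of a $\gamma$-contraction that depends continuously on a parameter is continuous in that parameter. Hence $\sigma^\pi_f$, $r^\pi_f$, $P^\pi_f$, $d^\pi_f$ and $p_f$ are continuous in $\pi$. So is $\chi_f$, because its denominator is at least $\kappa/n$ on the support of $\nu_f$.

The right side of (2) is a $\gamma$-contraction in $W$ with one-step gains in $[0,1]$. Thus $W$ takes values in $[0,H]$ and is continuous in $\pi$.

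Map each $\pi\in\Delta_\kappa^{\mathcal S}$ to the set of policies that attain the maximum in (2) at every state. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. $\square$

## B PROOF OF THEOREM 1

### B.1 Proof of Lemma 3

We first record two properties of the bonus. For every sketch $f$ and every $G\in[0,1]^{\mathcal S}$,
$$\langle p_f,\chi_f\rangle\le\kappa,\qquad P^\pi_fG\le P^\pi_f\chi_f+\frac C\kappa\langle p_f,G\rangle.\tag{6}$$
The first holds because $p_f\chi_f\le\kappa\nu_f$. The second follows from the three inequalities $G\le\chi_f+(1-\chi_f)G$, $P^\pi_f(\cdot\mid s,a)\le C\nu_f$ and $\nu_f(1-\chi_f)\le p_f/\kappa$.

Let $\mathbb E$ denote expectation over a tuple drawn under $\pi$. Tests are bounded by $1$. So, by hypothesis, the mean of each test averaged over $f\in F$ is at most $5\eta$.

By (1), choose $Q\in\mathcal Q(\pi)$ with $\|Q-Q^\star\|\le\eta$. Write $v=v_Q$ and $G=G_Q$.

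*Step 1: $G$ is small on the data.* We have $\|Q-(1-\gamma)r^\pi-\gamma P^\pi v\|\le2\eta$. Convexity and (T1) therefore give
$$\mathbb E\,(Q-\mathbb E_f\mathcal T_fv)_+\le\mathbb E_f\,\mathbb E\,(Q-\mathcal T_fv)_+\le7\eta.$$
Every action has probability at least $\kappa/A$, so $\mathbb E\,G(s)\le7A\eta/\kappa$. By (3), $\mathbb E\,G(s)=(1-\gamma)\langle\rho,G\rangle+\gamma\,\mathbb E\,G(s')$, and both terms are nonnegative. With (T2), we obtain
$$\langle\rho,G\rangle\le\frac{7HA\eta}\kappa,\qquad\gamma\,\mathbb E_f\langle p_f,G\rangle\le\frac{7A\eta}\kappa+5\eta\le\frac{12A\eta}\kappa.\tag{7}$$

*Step 2: $W$ is optimistic.* Let $\mathcal O$ be the operator on the right side of (2), and put $U=v-G$. Fix a state $s$. Let $q\in\Delta_\kappa$ play a maximizer of $Q(s,\cdot)$ with probability $1-\kappa$, and a uniform action otherwise.

Then $v(s)\le\kappa+\sum_aq(a)Q(s,a)$. Also $Q(s,a)\le\mathbb E_f\mathcal T_fv(s,a)+G(s)$ by the definition of $G$. Hence, by (6) and (7),
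$$U(s)\le\kappa+\sum_aq(a)\,\mathbb E_f\big[\mathcal T_fU+\gamma P^\pi_fG\big](s,a)\le\mathcal OU(s)+c,\qquad c:=\kappa+\frac{12CA\eta}{\kappa^2}.$$
Let $t=\max_s(U-W)_+(s)$. The operator $\mathcal O$ is monotone, so $\mathcal OU\le\mathcal O(W+t)\le W+\gamma t$. Thus $t\le\gamma t+c$, that is, $t\le Hc$. It follows that
$$\langle\rho,V^\star\rangle\le\eta+\langle\rho,U+G\rangle\le\langle\rho,W\rangle+\eta+Hc+\frac{7HA\eta}\kappa.\tag{8}$$

*Step 3: $\pi$ nearly earns $W$.* Since $\pi$ attains the maximum in (2), identity (3) gives
$$(1-\gamma)\langle\rho,W\rangle=\mathbb E_f\,\mathbb E\big[\mathcal T_fW(s,a)-\gamma W(s')+\gamma P^\pi_f\chi_f(s,a)\big].$$
By (T4), (T3) and (6), the right side is at most $(1-\gamma)\mathbb E R+5H\eta+\kappa+5\eta$. As $\mathbb ER=V^\pi_\pi(\rho)$, we get
$$\langle\rho,W\rangle\le V^\pi_\pi(\rho)+H\kappa+10H^2\eta.\tag{9}$$
Combining (8) and (9), and using $H\le1/\kappa$,
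$$\langle\rho,V^\star\rangle-V^\pi_\pi(\rho)\le2H\kappa+\frac{30HCA\eta}{\kappa^2}=4H\kappa=\varepsilon.\qquad\square$$

### B.2 Completing the Proof

The tests of round $t$ are determined before its data are drawn. There are at most $4|\mathcal F_n||\mathcal F_{n_0}|$ of them. Each empirical mean is more than $\eta$ from its true mean with conditional probability at most $2e^{-m\eta^2/2}$. By the choice of $m$, all empirical means in all rounds are within $\eta$ of their true means with probability at least $1-\delta$. Fix a run in which this holds.

If the algorithm returns a policy, Lemma 3 shows that it is $\varepsilon$-stable.

Suppose that it does not. Then every round removes more than an $\eta$ fraction of the remaining sketches. Since $(1-\eta)^T|\mathcal F_n|<1$, all sketches are removed within $T$ rounds.

Let $\mathcal P$ be the set of policies deployed in this run. Let $\mathcal V$ be the set of all functions $v_Q$, $G_Q$ and $W/H$ that occur in it. Both sets have at most $J=3T|\mathcal F_{n_0}|$ elements. Since $L/\eta\le n_0$, we have $T\le4nL/\eta\le52n_0^3$. Therefore
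$$L+\log J\le L+\log(156n_0^3)+3n_0L\le13n_0L\le n\tau^2.$$
Lemma 1 is a deterministic statement, so it applies to these sets even though they depend on the data. Let $f$ be the sketch that it provides.

In every round, (T1) and (T4) for $f$ have mean at most $\eta$ by (i), and (T3) has mean at most $\eta$ by (ii). For (T2), parts (ii) and (i) give
$$\langle p_f,G_Q\rangle=\langle d^\pi_f,P^\pi_fG_Q\rangle\le\langle d^\pi,P^\pi_fG_Q\rangle+\eta\le\mathbb E\,G_Q(s')+2\eta.$$
So whenever $f\in F_t$, its empirical means are at most $3\eta$, and $f\in F_{t+1}$. Thus $f$ is never removed, which is a contradiction.

The stated bounds on $T$ and $m$ follow from $n=O(L^2\tau^{-4})$. $\square$

## C PROOF OF THEOREM 2

Replace each observed $R$ by a Bernoulli variable with mean $R$. Fix $\zeta\in(0,1)$, to be chosen below.

The evaluation maps $g\mapsto g(z)$ lie in the unit ball of the dual of $(\mathcal L,\|\cdot\|)$. This ball can be split into at most $(6/\zeta)^D$ Borel sets of diameter at most $\zeta$. Applying this split to each pair $(a,b)$ partitions $\mathcal S$ into at most $(6/\zeta)^{DAB}$ measurable cells. Any two states $s,\tilde s$ in the same cell satisfy
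$$|g(s,a,b)-g(\tilde s,a,b)|\le\zeta\|g\|\qquad(g\in\mathcal L).\tag{10}$$

Choose a representative of each cell, and define a finite game whose states are the cells. A cell has the features, the rewards and the cell-transition probabilities of its representative. The initial distribution is the image of $\rho$. This game is linear. We identify its policies with the policies on $\mathcal S$ that are constant on cells.

Fix such a policy $\pi$ and a Boltzmann type $\xi$. Let $Q',V'$ be this type's value functions in the finite game, viewed as functions on $\mathcal S$. The function $r_\xi+\gamma_\xi PV'$ lies in $\mathcal L$ and has norm at most $H$. By (10), $Q'$ satisfies the true Bellman equation up to $H\zeta$. Hence $\|Q'-Q^\pi_\xi\|\le H^2\zeta$.

Rules respond identically in the two games. So the two population responses are within $\beta H^2\zeta$ in total variation at every state. Using (10) again, the laws of the reward and the next cell, given $(s,a)$, differ by at most $\zeta'=3\beta H^2\zeta$.

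Now couple one episode in the two games. It has $H$ steps in expectation, so the laws of a tuple, with states replaced by cells, differ by at most $H\zeta'$. In particular, the two values of $\pi$ differ by at most $H\zeta'$. By contraction, so do the optimal values of the two induced MDPs.

Run Algorithm 1 for the finite game on the true data, with $\zeta$ chosen so that $H\zeta'Tm\le\min\{\varepsilon,\delta\}$. This run can be coupled with a run on the finite game except with probability $\delta$. So it returns a $3\varepsilon$-stable policy with probability at least $1-2\delta$.

It remains to check that such a $\zeta$ exists. By Theorem 1, $Tm\le X\log^6(6/\zeta)$, where $X$ is a polynomial in the parameters listed in Theorem 2. Hence we can take $\log(1/\zeta)=O(\log(2X\beta H/(\varepsilon\delta)))$. Rescaling $\varepsilon$ and $\delta$ completes the proof. $\square$

## D PROOFS OF THEOREMS 3 AND 4

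### D.1 Proof of Theorem 3(a)

We use the following result of Babichenko (2016), which extends the bound of Hirsch et al. (1989) to randomized algorithms. There are constants $\lambda,\varepsilon_0>0$ with this property. Given oracle access to a map $\Gamma:[0,1]^k\to[0,1]^k$ that is $\lambda$-Lipschitz in the supremum norm, finding $x$ with $\|\Gamma(x)-x\|\le\varepsilon_0$ with probability $2/3$ requires $2^{\Omega(k)}$ evaluations.

Given $\Gamma$, put
$$g(x)=\Gamma(x)-x,\qquad K=\lceil2(\lambda+1)/\varepsilon_0\rceil,\qquad N=(K+1)^k,\qquad h=\frac1{2K(k+1)},\qquad\beta=\frac{8N}h.$$
Let $\ell(t)=1/(1+e^{-t})$.

*The game.* There are control states $0,1,\dots,k$, and grid states $(c,\pm)$ for $c\in\{0,\dots,K\}^k$. The initial state is uniform on $\{1,\dots,k\}$. Both players have discount $1/2$.

The leader chooses $a\in\{0,1\}$, and the follower chooses $(o,j,l)\in\{0,1\}\times\{0,\dots,k\}^2$. Write $x_i=\pi(1\mid i)$ for $i\ge1$, and set $x_0=c_0=0$ and $g_0\equiv0$.

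- At a control state $i\ge1$, the leader receives $ao+(1-a)\ell(-1)$ and the follower receives $a$. At state $0$, both receive $0$.
- From any control state $i$, the game moves to a grid state with uniform $c$. Its sign is $+$ with probability $\frac12-\frac o4(1-g_i(c/K))$.
- At a grid state, the leader receives $0$. If the sign is $+$ and $o=1$, the follower receives $\frac12+h$ and the next state is a uniform control state.
- In every other case at a grid state, the follower receives $\frac12-h(c_j-c_l)$. The next state has the uniform law on control states plus $(\delta_j-\delta_l)/(k+1)$.

As features, take the two reward functions, the indicators of the pairs $(i,o)$, and the functions $P(i\mid\cdot)$ for control states $i$. These $3k+5$ features do not depend on $\Gamma$, and the game is linear in them.

*The follower's response.* Let $V$ be the follower's value function. Every option at $(c,-)$ is also available at $(c,+)$, so $V(c,+)\ge V(c,-)$. Hence $o=0$ is optimal at control states, and $V(i)-V(0)=x_i$.

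Put $y=Kx$. Up to a common constant, the follower's action values at grid states are $h$ for the special option and $h[(y-c)_j-(y-c)_l]$ for the others. Therefore
$$V(c,+)-V(c,-)=h\,\omega_c,\qquad\omega_c=\Big(1-\max_{0\le j,l\le k}\big[(y-c)_j-(y-c)_l\big]\Big)_+.$$
The number $\omega_c$ is the length of the set of $t\in[0,1)$ for which $\lfloor y_i+t\rfloor=c_i$ for all $i$. So the $\omega_c$ sum to one, at most $k+1$ of them are nonzero, and $\omega_c>0$ implies $\|c/K-x\|\le1/K$.

Consequently $\hat g=\sum_c\omega_c\,g(c/K)$ satisfies $\|\hat g-g(x)\|\le\varepsilon_0/2$. At control state $i$, the action value of $o=1$ minus that of $o=0$ equals $h(\hat g_i-1)/(8N)$. The follower thus plays $o=1$ with probability $\ell(\hat g_i-1)$.

*Stable policies give fixed points.* The leader's action does not affect the transitions of $M(\pi)$. At state $i\ge1$, the advantage of $a=1$ is $\ell(\hat g_i-1)-\ell(-1)$. It has the sign of $\hat g_i$, and its size is at least $|\hat g_i|/10$ because $\ell'\ge1/10$ on $[-2,0]$.

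If $g_i(x)>\varepsilon_0$, then $1-x_i>\varepsilon_0$ and $\hat g_i>\varepsilon_0/2$. The leader then loses more than $\varepsilon_0^2/20$ per visit to $i$. The case $g_i(x)<-\varepsilon_0$ is symmetric. State $i$ has occupancy at least $1/(2k)$. So for $\varepsilon=\varepsilon_0^2/(40k)$, every $\varepsilon$-stable policy satisfies $\|\Gamma(x)-x\|\le\varepsilon_0$.

*Simulation.* The response at grid states depends only on $x$. The response at control states takes $k+1$ evaluations of $\Gamma$. Each step of an episode takes at most one more, and an episode has two steps in expectation.

Hence $M$ tuples can be simulated with at most $(k+3)M$ evaluations in expectation. Stopping after $12(k+3)M$ evaluations lowers the success probability from $3/4$ to no less than $2/3$. Therefore $M=2^{\Omega(k)}=\beta^{\Omega(1)}$. $\square$

### D.2 Proofs of Theorems 3(b) and 4

**Lemma 4.** Consider one-state games with leader rewards in $\{0,1\}$, indexed by a uniformly random $\theta$. Let $J_\theta(\pi)$ be the value $V^\pi_\pi(\rho)$ in game $\theta$. Suppose that $\mathbb E_\theta J_\theta(\pi)\le p$ for every $\pi$. Then an algorithm that uses $M$ tuples returns a policy with $J_\theta\ge1/4$ with probability at most $(M+4)p$.

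*Proof.* Consider a reference run in which every reward is reported as $0$. This run is independent of $\theta$. The true run can be coupled with it until the first nonzero reward, so the two runs separate with probability at most $Mp$. By Markov's inequality, the output of the reference run has $J_\theta\ge1/4$ with probability at most $4p$. $\square$

In both families below, the follower has $\gamma_\xi=0$.

*Proof of Theorem 3(b).* Let $\theta$, $a$ and $b$ range over $\{\pm1\}^k$. The leader receives $\mathbf 1\{a=b\}$, and the follower receives $\frac12+\frac{\langle\theta,b\rangle}{2k}$. The features are $1$, $\mathbf 1\{a=b\}$ and $b_1,\dots,b_k$.

With $\beta=k^2$, the follower plays $b=\theta$ with probability at least $1-ke^{-k}>1/2$. So a $1/4$-stable policy has value at least $1/4$. By symmetry, $\mathbb E_\theta J_\theta(\pi)=2^{-k}$ for every $\pi$. Lemma 4 gives the claim. $\square$

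*Proof of Theorem 4.* Let $\theta\in\{0,1\}^k$, $\mathcal A=\{1,\dots,k\}\times\{0,1\}$ and $\mathcal B=\{0,\dots,k\}$. The leader receives $\mathbf 1\{b=0\}$. The follower receives $1-\frac3{4k}$ for $b=0$, and $1-\mathbf 1\{a=(i,\theta_i)\}$ for $b=i\ge1$. The features are $1$, $\mathbf 1\{b=0\}$ and the $2k$ indicators $\mathbf 1\{b=i,\ a=(i,j)\}$.

The uniform policy on the actions $(i,\theta_i)$ has value at least $1-ke^{-3k}\ge3/4$. So a $1/2$-optimal policy has value at least $1/4$.

Fix any $\pi$, and call an action *heavy* if its probability exceeds $\frac2{3k}$. If some $(i,\theta_i)$ is not heavy, the follower prefers $i$ to $0$ by at least $\frac1{12k}$, and $J_\theta(\pi)\le e^{-k}$.

There are fewer than $3k/2$ heavy actions. If every index $i$ has a heavy action, then fewer than $k/2$ indices have two. Hence at most $2^{k/2}$ vectors $\theta$ make all the actions $(i,\theta_i)$ heavy. Thus $\mathbb E_\theta J_\theta(\pi)\le2^{-k/2}+e^{-k}\le2^{1-k/2}$, and Lemma 4 gives the claim. $\square$

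## E MISSING PROOFS FROM SECTION 5

*Proof of Proposition 1.* Let $\gamma=1/2$. The states are the initial state $s_1$, a state $s_2$, and an absorbing state with no rewards. The leader chooses $a\in\{0,1\}$, and the followers choose $b_1,b_2\in\{0,1\}$. As in Mandal and Radanović (2024), the followers' rewards are real numbers.

- At $s_1$, follower $i$ receives $b_{3-i}+b_i(a-\frac12)$, and the leader receives $(1-a)/8$. The game moves to $s_2$ if $a=1$, and is absorbed otherwise.
- At $s_2$, the followers receive nothing, and the leader receives $1-b_1$. The game returns to $s_1$ if $b_1=1$, and is absorbed otherwise.

Let $x=\pi(1\mid s_1)$, and let $p$ be the probability that the followers' response plays $b_1=0$ at $s_2$. In the induced MDP, playing $a=1$ at $s_1$ with probability $x'$ has unnormalized value
$$v(x')=\frac{(1-x')/8+x'p/2}{1-x'(1-p)/4}.$$

Suppose that $x<1/2$. The followers' actions at $s_1$ do not affect the transitions, and $b_i=0$ is strictly dominant there. Every stationary CCE therefore has welfare $0$, and the softmax gives $p=1/2$. Then $v(x')=(1+x')/(8-x')$, so $v(1)-v(x)\ge2/7-1/5>0.08$.

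Suppose that $x\ge1/2$. Always playing $(1,1)$ is an equilibrium, so the best CCE has welfare at least $2$ from $s_1$. At $s_2$, the welfare of $b_1=1$ then exceeds that of $b_1=0$ by at least $1$. Hence $p\le e^{-4}<0.02$, and
$$v(x)\le\frac{(1-x)/8+0.01}{1-x/4}\le0.083,\qquad v(0)=0.125.$$

In both cases the normalized stability gap exceeds $1/100$. $\square$
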